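\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\Hist}{\mathcal H}
\newcommand{\hr}{\widehat r}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{The Minimax Regret of Bandits with an Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the adversarial bandit problem, a learner competes for $T$ rounds with the
best of $K$ arms in hindsight, while an opponent who sees its past plays
assigns rewards in $[0,1]$. With full information the minimax regret is known
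together with its leading constant. With bandit feedback, earlier bounds match
only up to constant factors. We show that the minimax expected regret is
$(1+o(1))\,T\rho(K\log K/T)$ as $K\to\infty$, uniformly in $T$. Here
$\rho(\alpha)$ is the largest difference between two Bernoulli means at
relative entropy at most $\alpha$. For $T\gg K\log K$ the value is
$(1+o(1))\sqrt{KT\log K/2}$. An efficient algorithm attains it. We obtain the
corresponding formula for several plays per round with semi-bandit feedback.
We also show that the least regret guaranteed with probability $1-\delta$ is
asymptotic to $\sqrt{(K-1)T\log(K/\delta)/2}$ over long horizons, whenever
$\delta\le1/2$ and $K/\delta\to\infty$.
\end{abstract}

\section{Introduction}

Regret as a criterion for repeated play goes back to \citet{hannan1957}, and
\citet{banos1968} treated a player who sees only its own payoffs. When the
payoffs of all $K$ actions are revealed, the minimax regret over $T$ rounds is
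asymptotic to $\sqrt{T\log K/2}$ as $T$ and then $K$ grow \citep{cesa1997}.
\citet{auer1995,auer2002} began the finite-time study of the bandit version.
One of their motivations was learning in an unknown game, where the other
players react to what the learner has done. We determine the leading term of
the bandit regret against such an adaptive opponent.

In round $t$ the adversary chooses $r_t\in[0,1]^K$, knowing the learner's
earlier plays. The learner simultaneously chooses an arm $A_t$ and observes
only $r_{t,A_t}$. Write
\[
 G_i=\sum_{t\le T}r_{t,i},\qquad
 R_T=\max_iG_i-\sum_{t\le T}r_{t,A_t},\qquad
 \R(K,T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \E R_T .
\]
The maximum is inside the expectation. The \emph{pseudo-regret}
$\max_i\E[G_i-\sum_tr_{t,A_t}]$ instead compares the learner with an arm fixed
before play. The two agree when the reward table is fixed in advance, and the
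minimax pseudo-regret has order $\sqrt{KT}$ for $T\ge K$ \citep{audibert2010}.
An adaptive adversary can make the identity of the best arm depend on what the
learner failed to notice. Pseudo-regret does not measure that loss.

Take $T\approx K\log K$, so that an average arm is played $\log K$ times and
pseudo-regret $o(T)$ is attainable. Let ordinary arms pay Bernoulli rewards of
mean $0.08$, and let a small random fraction of the arms have mean $0.74$.
Each of these better arms becomes ordinary once it has been played slightly
more than the average, so the learner gains little from finding one. Yet they
are numerous, and $\log K$ observations leave each a chance exceeding $1/K$ of
looking ordinary. Some better arm is overlooked and keeps its advantage to the
end. Our results show that at this horizon $\R(K,T)/T$ converges to a constant
close to $0.66$.

Exp3.P gives $\R(K,T)=O(\sqrt{KT\log K})$ \citep{auer2002,bubeck2012}. The
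smallest published leading constant we know of is $2\sqrt2$, for Exp3-IX
\citep{neu2015}. \citet{audibert2010} removed the logarithm against oblivious
adversaries and left a gap of $\sqrt{\log K}$ against adaptive ones. Recently
\citet{bacchiocchi2026} determined the minimax high-probability regret up to
universal constants, for a class of problems that contains this one. The
remaining question is the constant. We prove that
\begin{equation}\label{eq:headline}
 \R(K,T)=\bigl(1+O((\log K)^{-1/4})\bigr)\;
 T\rho\!\left(\frac{K\log K}{T}\right),
 \qquad
 \rho(\alpha)=\max\{y-x:\ \kl(x,y)\le\alpha\},
\end{equation}
uniformly over all $T\ge1$ (Corollary~\ref{cor:main}). Here $\kl(x,y)$ is the
relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(y)$. In
particular,
\[
 \R(K,T)\sim\sqrt{KT\log K/2}
 \qquad\text{when }K\to\infty\text{ and }T/(K\log K)\to\infty .
\]
Over long horizons, bandit feedback thus multiplies the full-information value
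by $(1+o(1))\sqrt K$.

The upper bound rests on a reward estimate that is optimistic in exponential
moment at every sampling probability, with a bias that is the convex dual of
$\rho$ (Section~\ref{sec:upper}). Mirror descent follows these estimates at a
cost of $O(\sqrt{KT})$, which is of lower order. The lower bound ends each
arm's advantage just beyond the average number of plays, and then counts the
posterior mass of overlooked arms (Section~\ref{sec:lower}). One extremal pair
of Bernoulli laws determines both the estimate and the adversary.

Both arguments allow $m$ plays per round. Over long horizons they give
$\sqrt{mKT\log(K/m)/2}$ as $K/m\to\infty$. For one play they also give the
minimax regret at confidence $1-\delta$, with $\log(K/\delta)$ in place of
$\log K$ inside $\rho$. Section~\ref{sec:fixed} treats high confidence with a
fixed number of arms. Our learners know $T$ and, where relevant, $\delta$. We
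do not determine the true order of the remainder in \eqref{eq:headline}, or the
constant in the expected regret for fixed $K$.

\subsection{Related work}

\paragraph{Biased estimates.}
Adding an optimistic bias to importance-weighted rewards is due to
\citet{auer2002}. Later designs include the logarithmic estimate of
\citet{audibert2010} and implicit exploration \citep{kocak2014,neu2015}. Like
these, our estimate is analyzed through an exponential supermartingale.
\citet{zimmert2019} improve the pseudo-regret constant by centering the
observation before weighting it, and \citet{lattimore2020} choose estimates by
solving an optimization problem. Our estimate is also centered. What is new is
the explicit choice of center and offset, which loses nothing to first order.

\paragraph{Mirror descent and several plays.}
The square-root regularizer and its $O(\sqrt{KT})$ guarantee originate with
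\citet{audibert2010}. \citet{audibert2014} give the mirror descent formulation
and the $O(\sqrt{mKT})$ pseudo-regret bound for semi-bandit feedback.
Lemma~\ref{lem:pathwise} applies their argument to our estimates.

\paragraph{Lower bounds.}
The classical $\Omega(\sqrt{KT})$ construction has one favorable arm
\citep{auer2002}. \citet{gerchinovitz2016} prove an
$\Omega(\sqrt{KT\log(1/\delta)})$ bound at confidence $1-\delta$. The closest
work is that of \citet{bacchiocchi2026}. Their adversary plants a random set of
favorable arms and switches an arm off after a constant multiple of $T/K$
plays. Ours has the same form. We add the choice of means, density and cutoff,
and a posterior analysis that loses no constant factor.

\paragraph{Pinsker's inequality.}
The function $\rho$ inverts the best lower bound on relative entropy in terms
of total variation, studied by \citet{vajda1970}. Its parametric form is due to
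\citet{fedotov2003}. We derive the properties we need in
Lemma~\ref{lem:rho}.

\section{Games and divergences}
\label{sec:model}

Fix integers $1\le m<K$ and $T\ge1$. In round $t$ the learner chooses a set
$A_t$ of $m$ arms, and receives and observes $r_{t,i}$ for each $i\in A_t$. The
adversary may use randomization and all earlier plays to choose
$r_t\in[0,1]^K$. Given the past, $A_t$ and $r_t$ are independent. With
$G(S)=\sum_{i\in S}G_i$, the regret is
\[
 R_T=\max_{|S|=m}G(S)-\sum_{t\le T}\sum_{i\in A_t}r_{t,i}\ \le\ mT .
\]
Let $\R(K,m,T)$ be the minimax value of $\E R_T$. For $m=1$, let
$\R_\delta(K,T)$ be the infimum of the numbers $s$ for which some learner has
$\Prb(R_T>s)\le\delta$ against every adversary. Throughout, $b=mT/K$ is the
average number of plays per arm, and logarithms are natural.

\paragraph{Four functions.}
For $u>0$ define
\begin{equation}\label{eq:functions}
 B(u)=\frac{u}{1-e^{-u}},\qquad
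 c(u)=\frac{B(u)-1}{u},\qquad
 d(u)=\frac{\log B(u)}{u},\qquad
 \psi(u)=c(u)-d(u).
\end{equation}

\begin{lemma}\label{lem:functions}
For every $u>0$ we have $0<d(u)<1/2<c(u)<1$, $c(u)\le1/2+u/12$ and
$\psi(u)\le u/8$. The function $\psi$ is concave.
\end{lemma}
\begin{proof}
Put $v=u/2$ and $\varphi(v)=\coth v-1/v$, the derivative of
$\log(\sinh v/v)$. Since $B(u)=v+v\coth v=ve^v/\sinh v$,
\[
 c(u)=\frac12+\frac12\varphi(v),\qquad
 d(u)=\frac12-\frac12\int_0^1\varphi(sv)\,ds .
\]
Now $\varphi''(v)=2\cosh v/\sinh^3v-2/v^3\le0$. Indeed
$\sinh^3v=(\sinh3v-3\sinh v)/4$ dominates $v^3\cosh v$ coefficient by
coefficient, because $(3^{2j+3}-3)/4\ge(2j+1)(2j+2)(2j+3)$ for $j\ge0$; this is
Lazarevi\'c's inequality. So $\varphi$ is concave, and hence so is $\psi$. Also
$\varphi'(v)=v^{-2}-\sinh^{-2}v>0$, $\varphi(0^+)=0$, $\varphi'(0^+)=1/3$ and
$\varphi(\infty)=1$. Thus $0<\varphi(v)<1$ and $\varphi(v)\le v/3$, which gives
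the stated bounds.
\end{proof}

\paragraph{The extremal pair.}
The upper bound will use the minimum in \eqref{eq:dual} below. The lower bound
will use the pair that attains it.

\begin{lemma}\label{lem:rho}
For every $\alpha>0$,
\begin{equation}\label{eq:dual}
 \rho(\alpha)=\min_{u>0}\{\alpha/u+\psi(u)\}.
\end{equation}
There are $0<x<y<1$ with $\kl(x,y)=\alpha$ and $\Delta:=y-x=\rho(\alpha)$ such
that, for $u=\log\frac{y(1-x)}{x(1-y)}$,
\begin{equation}\label{eq:pair}
 x(1-x)\le y(1-y)\le\Delta^2/\alpha,\qquad
 u^2x(1-x)\le2\alpha,\qquad
 \alpha\le u\Delta .
\end{equation}
\end{lemma}
\begin{proof}
Write $B=B(u)$. For any $x,y\in[0,1]$, the variational formula for relative
entropy and $\log s\le s-1$ give
\[
 -ux-\kl(x,y)\le\log(1-y+ye^{-u})=\log(B-uy)-\log B\le u\psi(u)-uy .
\]
Hence $\rho(\alpha)\le\alpha/u+\psi(u)$ for every $u$.

Now take $y=c(u)$ and $x=yBe^{-u}$. Since $B(1-y+ye^{-u})=B-uy=1$, we have
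$1-x=(1-y)B$. Thus $0<x<y<1$, the log odds ratio is $u$, and
\[
 \kl(x,y)=\log B-ux,\qquad y-x=\kl(x,y)/u+\psi(u).
\]
The first expression is continuous in $u$, tends to zero as $u\to0$, and tends
to infinity with $u$. Choose $u$ so that it equals $\alpha$. The second
identity then proves \eqref{eq:dual}, $\Delta=\rho(\alpha)$ and
$\alpha\le u\Delta$.

With $v=u/2$ we have $x(1-x)=y(1-y)(v/\sinh v)^2\le y(1-y)$. Relative entropy
is at most the chi-square divergence, so $\alpha\le\Delta^2/(y(1-y))$. Finally,
Taylor's formula for the cumulant generating function of Bernoulli$(x)$ gives
$\kl(x,y)=\int_0^u(u-s)z_s(1-z_s)\,ds$, where $z_s\in[x,y]$ is the mean after
exponential tilting by $s$. By concavity
$z_s(1-z_s)\ge\min\{x(1-x),y(1-y)\}=x(1-x)$, so $\alpha\ge u^2x(1-x)/2$.
\end{proof}

By \eqref{eq:dual}, $\rho(s\alpha)\ge s\rho(\alpha)$ for $0<s\le1$, and
$\rho(s\alpha)\le s\rho(\alpha)$ for $s\ge1$. Taking $x=0$ or $y=1/2$ in the
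definition of $\rho$, and using $\psi(u)\le u/8$ in \eqref{eq:dual}, gives
\begin{equation}\label{eq:rho-bounds}
 \max\Bigl\{1-e^{-\alpha},\ \tfrac12\min\{1,\sqrt\alpha\}\Bigr\}
 \le\rho(\alpha)\le\sqrt{\alpha/2}.
\end{equation}
Since $\kl(1/2-s,1/2)\sim2s^2$, also $\rho(\alpha)\sim\sqrt{\alpha/2}$ as
$\alpha\to0$.

\section{Optimistic estimates}
\label{sec:upper}

The learner pays twice for its uncertainty. Some arm may have earned more than
its estimate, and the estimates overstate what the learner itself earns.
Lemma~\ref{lem:estimate} controls these two quantities, which become the two
terms of \eqref{eq:dual}. Lemma~\ref{lem:pathwise} accounts for everything
else. The algorithm is defined for $b\ge1$.

\subsection{One estimate for every sampling probability}

Fix $\beta>0$. Suppose arm $i$ is played in round $t$ with conditional
probability $q_{t,i}>0$. Set
\begin{equation}\label{eq:estimate}
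 \hr_{t,i}=c(u_{t,i})+\frac{\ind\{i\in A_t\}}{q_{t,i}}
            \bigl(r_{t,i}-d(u_{t,i})\bigr),
 \qquad u_{t,i}=\frac{\beta}{q_{t,i}} .
\end{equation}
Let $\E_t$ denote expectation given the past and $r_t$. The amount by which the
estimates overstate the learner's reward is
\[
 Z_t=\langle q_t,\hr_t\rangle-\sum_{i\in A_t}r_{t,i}
    =\sum_iq_{t,i}c(u_{t,i})-\sum_{i\in A_t}d(u_{t,i}).
\]

\begin{lemma}\label{lem:estimate}
For every round and arm,
\[
 \E_t\,e^{\beta(r_{t,i}-\hr_{t,i})}\le1,\qquad
 \E_tZ_t\le m\,\psi(K\beta/m),\qquad
 |\hr_{t,i}|\le1+\frac{\ind\{i\in A_t\}}{q_{t,i}} .
\]
\end{lemma}
\begin{proof}
Drop the indices. Since $e^{ud}=B$,
\begin{equation}\label{eq:mgf}
 \E_t\,e^{\beta(r-\hr)}=e^{\beta(r-c)}\bigl(1-q+qBe^{-ur}\bigr).
\end{equation}
Convexity gives $Be^{-ur}\le B(1-r+re^{-u})=B-ur$, with equality at
$r\in\{0,1\}$. Moreover $q(B-1)=\beta c$ and $qu=\beta$. So \eqref{eq:mgf} is at
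most $e^z(1-z)\le1$, where $z=\beta(r-c)$.

Next, $\E_tZ_t=\sum_iq_{t,i}\psi(\beta/q_{t,i})$. The weights $q_{t,i}/m$ sum
to one, so Jensen's inequality for the concave function $\psi$ gives the second
claim. The third follows from $c,d,r\in[0,1]$.
\end{proof}

\subsection{Follow the estimates}

Let $\mathcal P=\{q\in[1/T,1]^K:\sum_iq_i=m\}$, $\eta=1/(4\sqrt T)$, and
\[
 D(w,q)=\sum_i\frac{(\sqrt{w_i}-\sqrt{q_i})^2}{\sqrt{q_i}},
\]
the Bregman divergence of $-2\sum_i\sqrt{q_i}$. The learner starts from
$q_{1,i}=m/K$, which is in $\mathcal P$ because $b\ge1$. It draws $A_t$ from any
distribution on $m$-sets with marginals $q_t$, and updates
\begin{equation}\label{eq:update}
 q_{t+1}=\operatorname*{argmax}_{q\in\mathcal P}
 \bigl\{\eta\langle q,\hr_t\rangle-D(q,q_t)\bigr\}.
\end{equation}
Systematic sampling produces such a set in $O(K)$ time. The update is separable
apart from one linear constraint, so it reduces to a search for one multiplier.

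Define
\[
 W=\frac1m\sum_i\exp\Bigl(\beta\sum_{t\le T}(r_{t,i}-\hr_{t,i})\Bigr),
 \qquad
 V_t=2\eta\sum_iq_{t,i}^{3/2}\,\hr_{t,i}^{\,2}.
\]
Iterating the first bound of Lemma~\ref{lem:estimate} gives $\E W\le K/m$.

\begin{lemma}\label{lem:pathwise}
On every sample path,
\[
 R_T\le\frac m\beta\log W+\sum_tZ_t+\sum_tV_t+9\sqrt{mKT}.
\]
\end{lemma}
\begin{proof}
Let $S$ be a best $m$-set in hindsight, and put
$w=(1-1/b)\ind_S+(1/T)\ind$. Then $w\in\mathcal P$, because $m/b=K/T$ and
$1\le b\le T$. Also $\langle w,G\rangle\ge G(S)-mT/b=G(S)-K$, and
$K\le\sqrt{mKT}$. With $\widehat G=\sum_t\hr_t$,
\[
 R_T\le\sqrt{mKT}+\langle w,G-\widehat G\rangle
      +\sum_t\langle w-q_t,\hr_t\rangle+\sum_tZ_t .
\]
Since $w/m$ is a probability vector with entries at most $1/m$, Jensen's
inequality gives $\langle w,G-\widehat G\rangle\le(m/\beta)\log W$.

The optimality condition for \eqref{eq:update} yields the usual three-point
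inequality
\[
 \eta\langle w-q_t,\hr_t\rangle\le D(w,q_t)-D(w,q_{t+1})
 +\bigl[\eta\langle q_{t+1}-q_t,\hr_t\rangle-D(q_{t+1},q_t)\bigr].
\]
Consider one coordinate of the bracket, with $q=q_{t,i}$ and
$s=\sqrt{q_{t+1,i}}-\sqrt q$. We have
$\eta|\hr|\sqrt q\le2\eta/\sqrt q\le1/2$. Maximizing over $s$ therefore gives
\[
 \eta\hr\,(2s\sqrt q+s^2)-\frac{s^2}{\sqrt q}
 \le\frac{\eta^2\hr^{\,2}q^{3/2}}{1-\eta\hr\sqrt q}
 \le2\eta^2\hr^{\,2}q^{3/2}.
\]
So the bracket is at most $\eta V_t$. Summing over $t$ and using
$D(w,q_1)\le2m/\sqrt{m/K}=2\sqrt{mK}$ gives
$\sum_t\langle w-q_t,\hr_t\rangle\le8\sqrt{mKT}+\sum_tV_t$.
\end{proof}

\subsection{Expected regret and high probability}

\begin{theorem}\label{thm:upper}
For all $1\le m<K$ and $T\ge1$,
\[
 \R(K,m,T)\le mT\rho\!\left(\frac{K\log(K/m)}{mT}\right)+11\sqrt{mKT}.
\]
In particular, $\R(K,T)\le\sqrt{KT\log K/2}+11\sqrt{KT}$.
\end{theorem}
\begin{proof}
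If $b<1$, every learner has $R_T\le mT\le\sqrt{mKT}$. Otherwise run the
algorithm above. Lemma~\ref{lem:estimate} gives
$\E_t\hr_{t,i}^{\,2}\le3+1/q_{t,i}\le4/q_{t,i}$. Thus
$\E_tV_t\le8\eta\sum_i\sqrt{q_{t,i}}\le8\eta\sqrt{mK}$, and
$\E\sum_tV_t\le2\sqrt{mKT}$. Since $\E\log W\le\log(K/m)$,
Lemma~\ref{lem:pathwise} gives
\[
 \E R_T\le mT\bigl(\alpha/u+\psi(u)\bigr)+11\sqrt{mKT},
 \qquad u=K\beta/m,\quad\alpha=\log(K/m)/b .
\]
Choose $\beta$ so that $u$ attains the minimum in \eqref{eq:dual}.
\end{proof}

We use the following consequence of the inequality of \citet{freedman1975}. Let
$X_t\in[0,1]$ be adapted, with conditional means summing to at most a constant
$M$. Then, for $\ell>0$,
\begin{equation}\label{eq:freedman}
 \Prb\Bigl(\sum_tX_t>M+\sqrt{2M\ell}+\ell\Bigr)\le e^{-\ell}.
\end{equation}

\begin{theorem}\label{thm:upper-tail}
Let $m=1$, $T\ge K$, $0<\delta<1$ and $\ell=\log(3/\delta)$. For every
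$\beta>0$, with probability at least $1-\delta$ the algorithm satisfies
\begin{equation}\label{eq:tail}
 R_T\le\frac{\log(3K/\delta)}{\beta}+T\psi(K\beta)
       +\sqrt{2T\psi(K\beta)\ell}+13\sqrt{KT}+5\ell .
\end{equation}
Consequently
$\R_\delta(K,T)\le T\rho\bigl(K\log(3K/\delta)/T\bigr)+\sqrt{2T\ell}+13\sqrt{KT}+5\ell$.
\end{theorem}
\begin{proof}
We bound the three random terms of Lemma~\ref{lem:pathwise}, each outside an
event of probability at most $\delta/3$. Markov's inequality gives
$W\le3K/\delta$. Since $0<d<1/2<c<1$, we have $Z_t\in[0,1]$, and
\eqref{eq:freedman} applies with $M=T\psi(K\beta)$.

For the last term let $Y_t=(Tq_{t,A_t})^{-1/2}\in[0,1]$. Then
\[
 V_t\le2\eta\bigl(1+4q_{t,A_t}^{-1/2}\bigr)=\frac1{2\sqrt T}+2Y_t,
 \qquad \E_tY_t\le\sqrt{K/T}.
\]
Apply \eqref{eq:freedman} with $M=\sqrt{KT}$ and use
$\sqrt{2M\ell}\le M/2+\ell$. This gives $\sum_tV_t\le4\sqrt{KT}+4\ell$, and
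\eqref{eq:tail} follows. The final claim uses \eqref{eq:dual} and $\psi\le1$.
\end{proof}

\section{Truncated advantages}
\label{sec:lower}

We use one construction for both criteria. For expected regret, set $\delta=1$
in what follows. For $\R_\delta$, take $m=1$ and $0<\delta\le1/2$. Put
\begin{equation}\label{eq:parameters}
 L=\log\frac{K}{m\delta},\qquad \alpha=\frac Lb,
 \qquad\text{and assume}\qquad
 0<\epsilon\le\frac1{100},\quad\log\frac Km\ge\frac2{\epsilon^4}.
\end{equation}

\subsection{End an advantage just beyond the average}

Let $\kappa=(1-3\epsilon)\alpha$, and take $x,y,\Delta,u$ from
Lemma~\ref{lem:rho} applied to $\kappa$. Then
$\Delta\ge(1-3\epsilon)\rho(\alpha)$. Set
\[
 k=\lfloor(1+\epsilon)b\rfloor,\qquad p=\epsilon^2 .
\]
Before play, the adversary \emph{marks} each arm independently with probability
$p$. An arm is \emph{live} in a round if it is marked and has been played at
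most $k$ times before that round. Using independent coins, live arms receive
Bernoulli$(y)$ rewards and all others receive Bernoulli$(x)$ rewards. This is
the switch-off mechanism of \citet{bacchiocchi2026}, with different parameters.

Fix any learner. Let $\Hist$ be its final history, comprising its
randomization, plays and observations. Let $N_i$ be the number of plays of arm
$i$, and $S_i$ the sum of the rewards observed from it.

\paragraph{The posterior.}
Given its randomization, the learner's plays are functions of its observations.
The likelihood of a history is therefore a product over arms, each factor
depending only on that arm's mark. So the marks are independent given $\Hist$.
If $N_i\le k$, the likelihood ratio of marked to unmarked is
\begin{equation}\label{eq:lr}
 \Lambda_i=\Bigl(\frac yx\Bigr)^{S_i}\Bigl(\frac{1-y}{1-x}\Bigr)^{N_i-S_i}
 =\exp\bigl(u(S_i-xN_i)-\kappa N_i\bigr).
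\end{equation}
A marked arm with $N_i\le k$ is live in every round. Unobserved rewards
influence neither player. Given $\Hist$ and the marks, such an arm therefore
has
\begin{equation}\label{eq:hidden}
 G_i-S_i\sim\operatorname{Binomial}(T-N_i,\,y).
\end{equation}

\paragraph{Fluctuations.}
Suppose $m$ arms are chosen in each round before its rewards are drawn, either
by the learner or in advance. Center each chosen reward by its conditional mean
given the marks and the past, and let $M$ be the sum of these $mT$ terms. They
are orthogonal, and by \eqref{eq:pair} each has variance at most
$\Delta^2/\kappa$. Since $\kappa mT=(1-3\epsilon)KL\ge\epsilon^{-3}$,
\begin{equation}\label{eq:noise}
 \E M=0,\qquad \E M^2\le\epsilon^3(\Delta mT)^2 .
\end{equation}

\begin{lemma}\label{lem:learner}
The learner's total reward is $xmT+\Delta J+M$, where $M$ satisfies
\eqref{eq:noise} and $J$, the number of plays of live arms, satisfies
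$\E J\le3\epsilon^2mT$.
\end{lemma}
\begin{proof}
Only the bound on $J$ needs proof. When the learner first decides to play an
arm, that arm is marked with conditional probability $p$. At most
$\min\{K,mT\}$ distinct arms are played, and each marked arm contributes at
most $k+1$ to $J$. Hence
$\E J\le p(k+1)\min\{K,mT\}\le p(kK+mT)\le3pmT$.
\end{proof}

\subsection{Count the overlooked arms}

Define the set of \emph{candidates}, which is determined by $\Hist$:
\[
 \C=\bigl\{i:\ N_i\le k,\ \ u|S_i-xN_i|\le\epsilon L\bigr\}.
\]
Each candidate looks ordinary to the learner. The next lemma shows that
together they still carry substantial posterior mass.

\begin{lemma}\label{lem:candidates}
With probability at least $1-8\epsilon$,
\begin{equation}\label{eq:mass}
 \sum_{i\in\C}\Prb(i\text{ is marked}\mid\Hist)\ge\frac{4m\delta}{\epsilon}.
\end{equation}
Given $\Hist$ and the marks, every marked candidate $i$ has conditional
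expected total $G_i$ at least $xT+(1-\epsilon)\Delta T$.
\end{lemma}
\begin{proof}
An arm with $N_i>k$ has $N_i>(1+\epsilon)b$, and $\sum_iN_i=bK$. So at least
$\epsilon K/(1+\epsilon)\ge\epsilon K/2$ arms have $N_i\le k$.

Given the marks, $S_i-xN_i$ is the final value of a martingale for every
unmarked arm. Thus, by \eqref{eq:pair},
\[
 \E\sum_{i\text{ unmarked}}u^2(S_i-xN_i)^2
 \le u^2x(1-x)\,bK\le2\kappa bK\le2LK .
\]
The expected number of arms with $u|S_i-xN_i|>\epsilon L$ is therefore at most
$pK+2K/(\epsilon^2L)\le2\epsilon^2K$. By Markov's inequality this number
exceeds $\epsilon K/4$ with probability at most $8\epsilon$. Outside that
event, $|\C|\ge\epsilon K/4$.

For a candidate, \eqref{eq:lr} gives
\[
 \log\Lambda_i\ge-\epsilon L-(1+\epsilon)(1-3\epsilon)L\ge-(1-\epsilon)L .
\]
Its posterior probability $p\Lambda_i/(1-p+p\Lambda_i)$ is increasing in
$\Lambda_i$, and so is at least $pe^{-(1-\epsilon)L}$. When
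$|\C|\ge\epsilon K/4$, the sum in \eqref{eq:mass} is consequently at least
\[
 \frac{\epsilon^3}4Ke^{-(1-\epsilon)L}
 =\frac{\epsilon^3}4\,m\delta\,e^{\epsilon L}\ge\frac{4m\delta}\epsilon ,
\]
where the last step uses $\epsilon L\ge2\epsilon^{-3}$.

For the second claim, \eqref{eq:hidden} shows that the conditional mean of
$G_i-xT$ is
\[
 (S_i-xN_i)+\Delta(T-N_i)\ge\Delta T-\Delta k-\epsilon L/u .
\]
By \eqref{eq:pair}, $L/u\le L\Delta/\kappa=\Delta b/(1-3\epsilon)$. The two
subtracted terms therefore total at most
$2\Delta b=2\Delta Tm/K\le\epsilon\Delta T$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\epsilon$, $K$ and $m$ satisfy \eqref{eq:parameters}. For every $T\ge1$,
\[
 \R(K,m,T)\ge(1-14\epsilon)\,mT\rho\!\left(\frac{K\log(K/m)}{mT}\right).
\]
If $m=1$ and $0<\delta\le1/2$, then also
$\R_\delta(K,T)\ge(1-7\epsilon)\,T\rho\bigl(K\log(K/\delta)/T\bigr)$.
\end{theorem}
\begin{proof}
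We use the adversary above against an arbitrary learner.

\paragraph{Expected regret.}
Here $\delta=1$. Let $F$ be the event that at least $m$ candidates are marked.
Given a history satisfying \eqref{eq:mass}, the number of marked candidates is
a sum of independent indicators with mean $\mu\ge4m/\epsilon$. By Chebyshev's
inequality it is below $\mu/2$ with probability at most $4/\mu\le\epsilon$.
Hence $\Prb(F)\ge1-9\epsilon$.

On $F$, compare with the first $m$ marked candidates. Off $F$, compare with a
fixed $m$-set $S_0$. All conditional means are at least $x$, so
$G(S_0)-xmT\ge M_0$ for a variable $M_0$ satisfying \eqref{eq:noise}. By
Lemma~\ref{lem:candidates},
\[
 \E\max_{|S|=m}G(S)-xmT
 \ge\Prb(F)(1-\epsilon)\Delta mT-\E|M_0|
 \ge\bigl((1-9\epsilon)(1-\epsilon)-\epsilon\bigr)\Delta mT .
\]
The learner's expected reward is at most $xmT+3\epsilon^2\Delta mT$, by
Lemma~\ref{lem:learner}. So $\E R_T\ge(1-11\epsilon)\Delta mT$, and
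$\Delta\ge(1-3\epsilon)\rho(\alpha)$ gives the first claim.

\paragraph{High probability.}
Now $m=1$ and $\delta\le1/2$. By Lemma~\ref{lem:learner},
$\Prb(J>\epsilon T)\le3\epsilon$ and $\Prb(M>\epsilon\Delta T)\le\epsilon$. So,
with probability at least $1-12\epsilon$, both \eqref{eq:mass} holds and the
learner's reward is at most $xT+2\epsilon\Delta T$. These two conditions depend
only on $\Hist$.

Given such a history, some candidate is marked with probability at least
$1-e^{-4\delta/\epsilon}\ge3\delta/2$. Condition also on the marks, and let $i$
be the first marked candidate. By \eqref{eq:hidden}, the conditional variance
of $G_i$ is at most $T\Delta^2/\kappa\le\epsilon^3(\Delta T)^2$. Hence
$G_i\ge xT+(1-2\epsilon)\Delta T$ with conditional probability at least
$1-\epsilon$. Altogether,
\[
 \Prb\bigl(R_T\ge(1-4\epsilon)\Delta T\bigr)
 \ge(1-13\epsilon)\,\frac{3\delta}2>\delta ,
\]
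which gives the second claim.
\end{proof}

\subsection{The bounds meet at every horizon}

\begin{corollary}\label{cor:main}
Let $\lambda=\log(K/m)$. As $\lambda\to\infty$, uniformly in $m$ and $T$,
\[
 \R(K,m,T)=\bigl(1+O(\lambda^{-1/4})\bigr)\,
 mT\rho\!\left(\frac{K\log(K/m)}{mT}\right).
\]
For $m=1$, uniformly in $T$ and $0<\delta\le1/2$,
\[
 \R_\delta(K,T)=\bigl(1+O(\lambda^{-1/4})\bigr)\,
 T\rho\!\left(\frac{K\log(K/\delta)}{T}\right).
\]
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} with
$\epsilon=(2/\lambda)^{1/4}$. For the upper bounds, let $L\ge\lambda$ and
$\alpha$ be as in \eqref{eq:parameters}. If $\alpha>\sqrt\lambda$, then
$\rho(\alpha)\ge1-e^{-\sqrt\lambda}$ by \eqref{eq:rho-bounds}, and $R_T\le mT$
suffices. Otherwise \eqref{eq:rho-bounds} gives
\[
 mT\rho(\alpha)\ge\tfrac12\lambda^{-1/4}\,mT\sqrt\alpha
 =\tfrac12\lambda^{-1/4}\sqrt{mKTL}.
\]
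Since $\sqrt{mKT}\le\lambda^{-1/2}\sqrt{mKTL}$, Theorem~\ref{thm:upper} proves
the first statement.

For the second, $\alpha\le\sqrt\lambda$ implies $T\ge KL/\sqrt\lambda$. For
large $K$ this gives $T\ge K$ and $\ell\le L\le T$. So
Theorem~\ref{thm:upper-tail} applies, and its terms in $\ell$ are
$O(\sqrt{TL})=O(K^{-1/2}\sqrt{KTL})$. Finally, replacing $L$ by $L+\log3$
multiplies $\rho$ by at most $1+(\log3)/L$.
\end{proof}

\section{Beyond many arms: high confidence}
\label{sec:fixed}

We return to one play per round. When $K$ is fixed and $\delta\to0$, the regret
is again governed by rare events, and its constant can again be found. The
inequality $e^z(1-z)\le1$ in Lemma~\ref{lem:estimate} discards a fraction $1/K$
of the bias. That fraction now matters.

\begin{theorem}\label{thm:fixed}
Fix $K\ge2$ and put $L=\log(1/\delta)$. As $L\to\infty$ and $T/L\to\infty$,
\[
 \R_\delta(K,T)\sim\sqrt{(K-1)TL/2}.
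\]
\end{theorem}
\begin{proof}
Implied constants in this proof may depend on $K$.

\paragraph{A smaller bias.}
Take $\beta=\sqrt{8L/((K-1)T)}$, which tends to zero. The right side of
\eqref{eq:mgf} is convex in $r$, so it is largest at $r=0$ or $r=1$. There it
equals $e^z(1-z)$ with $\beta(1-c)\le|z|\le\beta$. For $|z|\le\beta<1$ we have
$z+\log(1-z)\le-(1-\beta)z^2/2$. Hence the first bound of
Lemma~\ref{lem:estimate} survives if we replace $\hr_{t,i}$ by
\[
 \hr_{t,i}-\beta s_{t,i},\qquad
 s_{t,i}=\tfrac12(1-\beta)\bigl(1-c(u_{t,i})\bigr)^2 .
\]
So does its third bound, because $c-\beta s\in[0,1]$. The proofs of
Lemma~\ref{lem:pathwise} and Theorem~\ref{thm:upper-tail} thus apply to the new
estimates, with the right side of \eqref{eq:tail} reduced by
$\beta\sum_{t,i}q_{t,i}s_{t,i}$. Lemma~\ref{lem:functions} gives
$(1-c(u))^2\ge1/4-u/12$, so
\[
 \sum_iq_{t,i}s_{t,i}\ge(1-\beta)\Bigl(\frac18-\frac{K\beta}{24}\Bigr).
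\]
Using $\psi(K\beta)\le K\beta/8$, we obtain, with probability at least
$1-\delta$,
\[
 R_T\le\frac L\beta+\frac{(K-1)\beta T}8
   +O\Bigl(\frac1\beta+\beta^2T+\sqrt{\beta TL}+\sqrt T+L\Bigr).
\]
The first two terms sum to $\sqrt{(K-1)TL/2}$. The remainder is $o(\sqrt{TL})$.

\paragraph{A matching adversary.}
Fix a learner and $0<\epsilon<1$. Set
\[
 \Delta=K\sqrt{\frac{(1-\epsilon)L}{2(K-1)T}},\qquad a=\frac{K-1}K\,\Delta .
\]
When all rewards are independent fair coins, some arm $i$ satisfies
$N_i\le T/K$ with probability at least $1/K$. Our adversary draws all rewards
independently, with mean $1/2+a$ for this arm and mean $1/2$ for the others.
Let $P$ be the resulting joint law of the plays and the Bernoulli reward table.

For the analysis, define a second law $Q$ by drawing $A_t$ before $r_t$. Under
$Q$, the reward $r_{t,i}$ has mean $1/2$ if $A_t=i$, and mean $1/2+\Delta$
otherwise. The other rewards are fair coins. The learner sees only fair coins
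under $Q$, so $Q(N_i\le T/K)\ge1/K$.

Under $Q$, the sum $\sum_t(r_{t,i}-r_{t,A_t})$ equals $\Delta(T-N_i)$ plus a
martingale with variance at most $T$. Similarly, $\log(dQ/dP)$ equals
\[
 N_i\kl(\tfrac12,\tfrac12+a)+(T-N_i)\kl(\tfrac12+\Delta,\tfrac12+a)
 =(2+o(1))\bigl(N_ia^2+(T-N_i)(\Delta-a)^2\bigr)
\]
plus a martingale with variance $O(T\Delta^2)=O(L)$. Since $a\ge\Delta-a$, on
$\{N_i\le T/K\}$ the last display is at most
\[
 (2+o(1))\,T\Delta^2\,\frac{K-1}{K^2}=(1-\epsilon+o(1))L .
\]
By Chebyshev's inequality there is an event $F$ with $Q(F)\ge1/(2K)$ on which
$N_i\le T/K$ and the two martingales are $O(\sqrt T)$ and $O(\sqrt L)$ in
absolute value. On $F$,
\[
 R_T\ge\frac{K-1}K\Delta T-O(\sqrt T)
     =(1-o(1))\sqrt{(1-\epsilon)(K-1)TL/2}.
\]
Moreover $P(F)\ge e^{-(1-\epsilon+o(1))L}/(2K)$, which eventually exceeds
$\delta$. All error terms are uniform over learners, and $\epsilon$ is
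arbitrary.
\end{proof}

\begin{corollary}\label{cor:unified}
Along any sequence with $K\ge2$, $0<\delta\le1/2$, $K/\delta\to\infty$ and
$T/(K\log(K/\delta))\to\infty$,
\[
 \R_\delta(K,T)\sim\sqrt{(K-1)\,T\log(K/\delta)/2}.
\]
\end{corollary}
\begin{proof}
Every subsequence has a further subsequence on which $K$ is constant or tends
to infinity. In the first case apply Theorem~\ref{thm:fixed}. In the second
apply Corollary~\ref{cor:main} and $\rho(\alpha)\sim\sqrt{\alpha/2}$.
\end{proof}

\subsubsection*{AI Use Statement}
The results, proofs and text of this paper were produced by an AI system.

\end{document}
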